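\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\eps}{\varepsilon}
\newcommand{\qed}{\hfill$\square$\medskip}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\artanh}{artanh}

\begin{document}

\title{The Exact Minimax Constant for Sparse Precision Matrix Estimation
under the Spectral Norm}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The minimax spectral norm error for a sparse Gaussian precision matrix is
determined up to a factor $1+o(1)$. Suppose that the rows lie in an $\ell_q$
ball of size $s$, $0\le q<1$, and have $\ell_1$ norm at most $M$. Assume that
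the error bound of the CLIME estimator tends to zero and that the effective
number of entries per row diverges as $p^{\alpha+o(1)}$ with $\alpha<1/2$.
The minimax error is then asymptotic to
$M^{1-q}s\{\kappa(\alpha)\log p/n\}^{(1-q)/2}$. Here $M$ may diverge and the
condition number is unrestricted. The constant $\kappa(\alpha)$ is given by a
geometrically convergent series, and $\kappa(\alpha)/(1-2\alpha)$ decreases
from $2$ to $4/\pi$. An estimator that does not use $q$ or $s$ comes
arbitrarily close to this constant.
\end{abstract}

\noindent{\bf Keywords:} adaptive estimation, CLIME, exact minimax constant,
Gaussian graphical model, precision matrix, spectral norm.

\section{Introduction}

The precision matrix of a Gaussian vector encodes its conditional
independence graph and determines the optimal rules of prediction and
classification. In high dimensions it can be estimated only under structural
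assumptions, of which sparsity of the rows is the most studied.

Let $X_1,\dots,X_n$ be independent $\mathcal N(0,\Sigma)$ vectors in $\R^p$,
and write $\Sigma=(\sigma_{ij})$ and $\Omega=\Sigma^{-1}=(\omega_{ij})$. An
unknown mean can be removed by an orthogonal transformation at the cost of
one observation. Suppose that the variances are bounded and that each row
satisfies $\sum_j|\omega_{ij}|\le M$ and $\sum_j|\omega_{ij}|^q\le s$. Cai,
Liu and Luo (2011) introduced the CLIME estimator. Their Theorem 1, which
also covers non-Gaussian data, states that with high probability
\begin{equation}\label{cll}
\|\hat\Omega_{\rm CLIME}-\Omega\|_2\le
CM^{2-2q}s\Big(\frac{\log p}{n}\Big)^{(1-q)/2}.
\end{equation}

Later work addressed the order of this bound. For matrices with bounded
condition number, Cai, Liu and Zhou (2016) replaced $M^{2-2q}$ by $M^{1-q}$
with an adaptive version of CLIME, and proved a lower bound of the same
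order. Sun and Zhang (2013) and Ren et al.\ (2015) obtained rate optimal
estimators under a bounded spectrum, without an $\ell_1$ constraint. The
upper and lower bounds in these papers differ by constant factors. Exact
constants are known for sparse vectors; see Donoho and Johnstone (1994) for
normal means and Guo et al.\ (2024) for regression. We know of no published
counterpart for row-sparse precision matrices under the spectral norm. This
loss is not a sum over coordinates, and the estimated entries are dependent.

This paper finds the exact constant. Let
\begin{equation}\label{kr}
r_n=M^{1-q}s\Big(\frac{\log p}{n}\Big)^{(1-q)/2},\qquad
k=s\Big(M\sqrt{\frac{\log p}{n}}\Big)^{-q}.
\end{equation}
The effective sparsity $k$ is the number of entries of size
$M\sqrt{\log p/n}$ that a row can hold, and $k=s$ when $q=0$. Suppose that
$k\to\infty$, that $\log k/\log p\to\alpha$, and that the right side of
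\eqref{cll} tends to zero. We show that the minimax error is
\[
\{\kappa(\alpha)^{(1-q)/2}+o(1)\}\,r_n
\]
for a function $\kappa$ that we compute. Thus, for Gaussian data, the factor
$CM^{2-2q}$ in \eqref{cll} can be replaced by
$\kappa(\alpha)^{(1-q)/2}M^{1-q}$ to first order, and by nothing smaller. For
$\alpha\le1/2$ the constant satisfies
$(4/\pi)(1-2\alpha)\le\kappa(\alpha)\le2(1-2\alpha)$, and each bound is sharp
at one end of the range.

Section \ref{sec:est} constructs the estimator. Section \ref{sec:main} states
the minimax theorems, evaluates $\kappa$ and makes comparisons with earlier
results. Section \ref{sec:disc} describes the limitations, and Section
\ref{sec:proof} contains the proofs.

\section{Estimation via Entrywise Transformation of De-biased CLIME}
\label{sec:est}

For a matrix $A$, let $\|A\|_2$ be the spectral norm, $\|A\|_{L_1}$ the
largest $\ell_1$ norm of a column, and $|A|_\infty$ the largest absolute
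entry. Scalar functions act on matrices entry by entry. The
$\mathcal N(0,v)$ density is $\phi_v$, and $\phi=\phi_1$. A complex variable
is written $z=x+iy$. Throughout,
\[
N=\log p,\qquad \lambda=\sqrt{N/n},
\]
so that $r_n=Mk\lambda$. The variances $\sigma_{ii}$ are at most a constant
$K$.

For $0\le\alpha\le1/2$, let $\mathcal S_\alpha$ be the set of subharmonic
functions $u$ on $\C$ such that
\[
u\le0\ \text{ on }\R,\qquad
u(z)\le V_\alpha(z):=y^2+\min\{x^2-1+2\alpha,\ \alpha\}\ \text{ on }\C.
\]
Define
\begin{equation}\label{kappa}
\kappa(\alpha)=\inf\{b^2:\ b\ge0,\ u(b)=0\text{ for some }
u\in\mathcal S_\alpha\},
\end{equation}
and put $\kappa(\alpha)=0$ for $\alpha>1/2$.

The motivation is as follows. Apply a rule $f$ to entries observed in
standard normal noise, and let $g=f*\phi$ be its mean function. For real
$\theta$ the Cauchy--Schwarz inequality gives
\begin{equation}\label{cs}
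|g(z)|^2\le e^{|z-\theta|^2}(f^2*\phi)(\theta).
\end{equation}
To keep the Euclidean norm of the noise in a row below $k=p^\alpha$, we want
variance at most $k^2/p$ at the null entries and at most $k$ at the others.
In terms of $u(z)=N^{-1}\log|g(\sqrt Nz)|^2$, these requirements become the
two branches of $V_\alpha$. Controlling the bias forces $u\le0$ on $\R$.
Hence $\sqrt{\kappa(\alpha)N}$ is the smallest signal to which such a rule
can respond. The next lemma provides rules that reach this limit.

\begin{lemma}\label{rule}
Let $0<\beta<1/2$, $\delta>0$ and $b_\beta=\sqrt{\kappa(\beta)}+\delta$.
There is $\eta\in(0,\delta)$ and, for all large $p$, a continuous function
$f_\beta:\R\to\R$ with the following properties. For $|v-1|\le\eta$ and
$g_v=f_\beta*\phi_v$,
\begin{enumerate}
\item[(a)] $|f_\beta(t)-t|\le p^{\beta/2+\delta}$ for $t\in\R$;
\item[(b)] $|g_v(x)-x|\le\min(|x|,b_\beta\sqrt N)+1$ for $x\in\R$;
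\item[(c)] $|g_v(z)|\le p^{-2}$ for complex $|z|\le\eta\sqrt N$;
\item[(d)] $(f_\beta^2*\phi_v)(x)\le p^{2\beta-1+\delta}$ for real
$|x|\le\eta\sqrt N$.
\end{enumerate}
\end{lemma}

For $\beta=0$, let $b_0=\sqrt2+\delta$ and let $f_0$ be soft thresholding at
level $b_0\sqrt N$. Fix $\tau>0$ and an integer $L\ge2$, and put
$\delta=1/(2L)$. The estimator has three steps.

\medskip\noindent{\bf Step 1 (pilot).}
Let $\Sigma^{(0)}$ be the average of $X_tX_t^T$ over the first
$n_0=\lceil\delta n\rceil$ observations, and let
$\lambda_0=4KM\sqrt{(\tau+2)N/n_0}$. Compute CLIME: minimize the entrywise
$\ell_1$ norm of $A$ subject to
\begin{equation}\label{feas}
|\Sigma^{(0)}A-I|_\infty\le\lambda_0,
\end{equation}
and of each pair $a_{ij},a_{ji}$ keep the one of smaller magnitude. Let $P$
be a symmetric matrix satisfying \eqref{feas} that is closest to CLIME in
$\|\cdot\|_{L_1}$. Both problems are linear programs. If either is
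infeasible, put $P=0$.

\medskip\noindent{\bf Step 2 (de-biasing).}
Let $D=\diag\{(1-P_{ii}/M)_+\}$. For the remaining $m=n-n_0$ observations,
draw independent $G_t\sim\mathcal N(0,I)$ and set
\[
Y_t=M^{-1/2}PX_t+D^{1/2}G_t,\qquad
Z=\sqrt m\Big(\frac{2P}{M}+D-\frac1m\sum_tY_tY_t^T\Big).
\]
The matrix $Z$ estimates $\Theta=(\theta_{ij})=\sqrt m\,\Omega/M$. This is
the one-step correction of Jankov\'a and van de Geer (2015), with noise added
to equalize the variances.

\medskip\noindent{\bf Step 3 (transformation and selection).}
Put $F_l=f_{l\delta}(Z)$ for $0\le l<L$. Following Lepski (1990), let
$\hat l$ be the largest $l\ge1$ with $\|F_l-F_{l-1}\|_2>p^{(l+4)\delta}$, and
let $\hat l=0$ if there is none. The estimator is
\[
\hat\Omega=Mm^{-1/2}F_{\hat l}.
\]
Like CLIME, it uses $M$ and $K$. It does not use $q$, $s$ or $\alpha$.

\section{Exact Minimax Constants}\label{sec:main}

With the convention $0^0=0$, consider the class
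\[
\U=\Big\{\Omega\succ0:\ \|\Omega\|_{L_1}\le M,\ \
\max_i\sum_{j\ne i}|\omega_{ij}|^q\le s,\ \ \max_i\sigma_{ii}\le K\Big\}.
\]
The numbers $q\in[0,1)$ and $K$ are fixed, while $p$, $s$ and $M$ may depend
on $n$. We use two conditions.

\medskip\noindent{\bf (A1). (Growth)} $p\to\infty$, $k\to\infty$,
$\log k/\log p\to\alpha\in[0,\infty]$, $M^q\le s$ and $\liminf MK>1$.

\medskip\noindent{\bf (A2). (Consistency of CLIME)}
$M^{2-2q}s(\log p/n)^{(1-q)/2}\to0$.

\medskip
The class is empty if $MK<1$. The quantity in (A2) equals $M^{2-q}k\lambda$,
so the conditions imply $k\lambda\to0$.

For Gaussian data, the moment conditions of Cai, Liu and Luo (2011) bound the
variances. Those authors include the diagonal in the $\ell_q$ sum, which
gives a subclass of $\U$. In that subclass $\|\Omega\|_{L_1}^q\le s$, so
assuming $M^q\le s$ loses nothing. The subclass also contains our class with
$s-M^q$ in place of $s$. The two therefore have the same minimax constant
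when $M^q=o(s)$, and in particular when $q=0$.

\subsection{Minimax error under the spectral norm}

\begin{theorem}\label{main}
Assume (A1) and (A2), and let $\eps,\tau>0$.

(i). If $L$ is large enough, depending only on $\eps$, then
\[
\|\hat\Omega-\Omega\|_2\le(1+\eps)\{\kappa(\alpha)+\eps\}^{(1-q)/2}\,r_n
\]
with probability $1-O(p^{-\tau})$, uniformly over $\Omega\in\U$.

(ii). With the infimum taken over all estimators, randomized or not,
\[
\inf_{\tilde\Omega}\sup_{\Omega\in\U}
\PP\Big\{\|\tilde\Omega-\Omega\|_2\ge
(1-\eps)\kappa(\alpha)^{(1-q)/2}\,r_n\Big\}\to1.
\]
\end{theorem}

The same constant governs the expected loss.

\begin{theorem}\label{risk}
Assume (A1), (A2) and $p\ge n^c$ for some $c>0$. Then
\[
\inf_{\tilde\Omega}\sup_{\Omega\in\U}\E\|\tilde\Omega-\Omega\|_2^2
=\{\kappa(\alpha)^{1-q}+o(1)\}\,M^{2-2q}s^2\Big(\frac{\log p}{n}\Big)^{1-q}.
\]
\end{theorem}

The upper bounds follow from a bound for each individual rule.

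\begin{theorem}\label{single}
Assume (A1) and (A2), and fix $\beta\in[0,1/2)$. Uniformly over $\U$, with
probability $1-O(p^{-\tau})$,
\[
\|f_\beta(Z)-\Theta\|_2\le\{b_\beta^{1-q}+o(1)\}k\sqrt N
+p^{\beta+3\delta}\,1\{\beta>0\}.
\]
\end{theorem}

\subsection{Evaluation of the constant}

For $T>1$, consider the linear equations
\begin{equation}\label{ie}
\psi(t)=\frac1\pi\int_T^\infty\frac{t\,\zeta(v)}{v^2-t^2}\,dv
\quad(0\le t\le1),\qquad
\zeta(v)=1+\frac2\pi\int_0^1\frac{t\,\psi(t)}{v^2-t^2}\,dt\quad(v\ge T).
\end{equation}

\begin{theorem}\label{const}
(i). The system \eqref{ie} has a unique solution with $\psi\in L^2(0,1)$.
Iteration from $\zeta=1$ converges to it, and each round reduces the $L^2$
error of $\psi$ by at least half. Put $c_T=\psi(1)^2+\zeta(T)^2/2$. As $T$
ranges over $(1,\infty)$, the number $\alpha_T=\psi(1)^2/c_T$ ranges over
$(0,1/2)$, and
\[
\kappa(\alpha_T)=\frac1{c_T}
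\Big(1-\frac2\pi\int_0^1\frac{\psi(t)}{t}\,dt\Big)^2.
\]

(ii). The function $\kappa$ is convex, continuous and nonincreasing. The
ratio $\kappa(\alpha)/(1-2\alpha)$ is nonincreasing on $[0,1/2)$, equals $2$
at $\alpha=0$, and tends to $4/\pi$ as $\alpha\uparrow1/2$.
\end{theorem}

For example, $T=2$ gives $\alpha\approx0.057$ and $\kappa\approx1.48$. For
$s$-sparse matrices with $s\to\infty$ and $s=p^{o(1)}$, the minimax error
under (A1) and (A2) is asymptotic to $Ms\sqrt{2\log p/n}$.

\subsection{Comparison with earlier results}

Theorem \ref{main} improves the order of \eqref{cll} by the factor $M^{1-q}$.
Cai, Liu and Zhou (2016) obtained the order $r_n$ under a bounded condition
number. Their lower bound also requires $p\ge cn^\nu$ with $\nu>1$ and
$k=o\{\sqrt n(\log p)^{-3/2}\}$. Theorem \ref{main} needs none of these three
restrictions, and its upper and lower constants agree. For bounded $M$,
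condition (A2) is simply $k=o(\sqrt{n/\log p})$.

The lower bound rests on the difficulty of estimating row sums. Rates for the
sum of a sparse vector are due to Cai and Low (2004) and Collier, Comminges
and Tsybakov (2017). One might expect $\kappa$ to be the detection boundary
of Ingster (1997) and Donoho and Jin (2004), which in our normalization is
$1-2\alpha$ for $1/4\le\alpha<1/2$. By Theorem \ref{const}, $\kappa$ exceeds
this by a factor of at least $4/\pi$.

Several ideas in the proofs are borrowed. The prior with one hidden bit per
row follows the two-directional method of Cai and Zhou (2012), which Cai, Liu
and Zhou (2016) applied to precision matrices. The duality between pairs of
priors and estimators of small bias appears in Lepski, Nemirovski and
Spokoiny (1999), and in general form in Polyanskiy and Wu (2019). The passage
to nearly diagonal submatrices is an elementary form of matrix paving. The
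conformal map behind \eqref{ie} is in the spirit of the seepage problems of
Polubarinova-Kochina (1962).

\section{Discussion}\label{sec:disc}

The upper bound is proved for Gaussian data, whereas \eqref{cll} holds under
moment conditions alone. The case of bounded $s$ with $q=0$ is not covered.
For $\alpha\ge1/2$ the theorems show that the minimax error is $o(r_n)$ but
do not give its order.

The results are asymptotic, and we have not quantified the $o(1)$ terms. The
scalar rules $f_\beta$ depend only on $(p,\beta,\delta)$, but for $\beta>0$
they come from an existence theorem. Finding simple versions that perform
well at moderate $p$ is a separate problem.

\section{Proof of Main Results}\label{sec:proof}

Constants $c,C>0$ may depend on the fixed parameters, but not on $n$ or
$\Omega$. All estimates are for large $n$, and notation introduced in a proof
is local to it. The proof of Theorem \ref{const} comes last and does not use
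the other results. We rely on four standard facts.

\medskip\noindent{\bf (F1).} Let $(A_t,B_t)$, $t\le m$, be iid centered
Gaussian pairs with variances $a^2,b^2$ and covariance $\rho$. For $x>0$,
with probability at least $1-2e^{-x}$,
\[
m^{-1/2}\Big|\sum_t(A_tB_t-\rho)\Big|\le
\sqrt{2(a^2b^2+\rho^2)x}+2abx/\sqrt m.
\]
This is Example 2.12 of Boucheron, Lugosi and Massart (2013), because
$A_tB_t$ is a Gaussian quadratic form with eigenvalues $(\rho\pm ab)/2$.

\medskip\noindent{\bf (F2).} (Tropp (2012).) Let $A_j$ be independent
positive semidefinite matrices of order at most $p$, with
$\|A_j\|_2\le\Lambda$ and $\|\sum_j\E A_j\|_2\le\Lambda$. Then
$\PP(\|\sum_jA_j\|_2\ge t\Lambda)\le p(e/t)^t$ for $t\ge e$.

\medskip\noindent{\bf (F3).} (Ohsawa and Takegoshi (1987).) If $\varphi$ is
subharmonic on $\C$ and $\varphi(b)=0$, there is an entire $F$ with $F(b)=1$
and $\int_\C|F|^2e^{-\varphi}(1+|z-b|^2)^{-2}\,dx\,dy\le C$, where $C$ is
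absolute.

\medskip\noindent{\bf (F4).} (Ransford (1995), Chapter 3.) On a domain whose
boundary contains an arc, a subharmonic function is nonpositive if it is
bounded above and has nonpositive upper limits at all finite boundary points.
If subharmonic functions $u_n$ on $\C$ are locally uniformly bounded above,
the upper semicontinuous regularization of $\limsup u_n$ is subharmonic or
identically $-\infty$.

\bigskip\noindent{\bf Proof of Lemma \ref{rule}.}
Choose $u\in\mathcal S_\beta$ and $0\le b<\sqrt{\kappa(\beta)}+\delta/2$ with
$u(b)=0$. Since $V_\beta(0)<0$, we have $b>0$. Applying (F4) on the strips
$0<\pm y<1$ gives $u\le2|y|$ there. Hence
\[
u(z)\le W(z):=\min\{V_\beta(z),\ y^2+2|y|\}.
\]
The function $W$ is nondecreasing in $|x|$ and $|y|$, and
$|\nabla W|\le C(1+|y|)$. Take $F$ from (F3) with $\varphi=Nu/4$. The
submean inequality on discs of radius $1/N$ gives
$|F(z)|^2\le CN^2e^{C|z|+NW(z)/4}$.

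We first turn $F$ into an approximate step function. Let
$J(z)=(z/b)^2e^{1-z^2/b^2}$. Then $|J(z)|\le e^{2y^2/b^2}$, and on $\R$ we
have $0\le J\le1$, with $J=1$ only at $\pm b$. For a constant $a>0$, put
$\ell=\lceil aN\rceil$ and $h(z)=F(z)\overline{F(\bar z)}J(z)^{\ell+1}$. Then
$h\ge0$ on $\R$ and $h(b)=1$. Using one factor $J$ to absorb $e^{C|z|}$,
\begin{equation}\label{h}
|h(z)|\le CN^2e^{-|z|+2y^2/b^2}|J(z)|^\ell e^{NW(z)/4}.
\end{equation}
In particular $|h|\le CN^2$ within distance $1/N$ of $b$. Cauchy's estimate
for $h'$ then gives $\int_\R h\ge cN^{-3}$.

The odd entire function $H(z)=\int_{-z}^zh\big/\int_\R h$ increases from $-1$
to $1$ on $\R$. Put $a'=12a/b^2$. Integrating \eqref{h} along $[-z,z]$ and
along horizontal rays, respectively, gives
\begin{align*}
|H(z)|&\le CN^5\exp[N\{V_\beta(z)+a'y^2\}/4],\\
|1-H(z)|&\le CN^5e^{-x}\exp[N\{\beta+(1+a')y^2\}/4]\qquad(x\ge0).
\end{align*}
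The factor $|J|^\ell$ in \eqref{h} gives two more bounds. First,
$1-H(x)\le p^{-c}e^{-x}$ for real $x\ge b+\delta/4$. Second,
$|H(z)|\le p^{-2}$ for $|z|\le c_0$, where $c_0>0$ is a small constant.

Choose $\sigma>1$ with $\sigma(b+\delta/4)\le b_\beta$. Then choose $a$ so
small that $(1+a')/\sigma^2=1-2\gamma$ with $\gamma>0$. The function
$g(z)=zH\{z/(\sigma\sqrt N)\}^2$ satisfies
\begin{align}
|g(x)-x|&\le\min(|x|,b_\beta\sqrt N)&&(x\in\R),\label{g1}\\
|g(z)|&\le p^{-3}&&(|z|\le c_0\sqrt N),\label{g2}\\
|g(z)-z|&\le N^C(1+|y|)p^{\beta/2}e^{(1-2\gamma)y^2/2}&&(z\in\C),\label{g3}\\
|g(z)|&\le N^C|z|\,p^{\beta-1/2}e^{(1-2\gamma)|z|^2/2}&&(z\in\C).\label{g4}
\end{align}

We now deconvolve $g$. Let $G,G'$ be independent standard normal variables,
let $v_0=1-\eta$, and define
\[
f_\beta(t)=\E g(t+i\sqrt{v_0}\,G).
\]
This function is real, and \eqref{g3} gives (a). The law of $G'+iG$ is
rotation invariant, so the mean value property gives $f_\beta*\phi_{v_0}=g$.
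Consequently
\[
g_v(z)=\E g(z+\sqrt{v-v_0}\,G),\qquad 0\le v-v_0\le2\eta,
\]
and (b) follows from \eqref{g1}.

For (c), take $\eta\le c_0/2$ and use \eqref{g2} on the event
$|\sqrt{v-v_0}\,G|\le c_0\sqrt N/2$. By \eqref{g3}, the complement
contributes at most $Cp^{1-c_0^2/(32\eta)}$. This is below $p^{-3}$ for small
$\eta$.

For (d), write
\[
f_\beta(t)=\frac1{i\sqrt{2\pi v_0}}\int_{\re z=t}g(z)e^{(z-t)^2/(2v_0)}\,dz.
\]
By \eqref{g3} the line may be moved to $\re z=t/2$. If $\eta\le\gamma/6$,
then $1/v_0\le1+\gamma$, and \eqref{g4} yields
$f_\beta(t)^2\le N^Cp^{2\beta-1}e^{(1-\gamma/3)t^2/2}$. A Gaussian integral
now gives $(f_\beta^2*\phi_v)(x)\le N^Cp^{2\beta-1}e^{3x^2/\gamma}$. This
proves (d) once $3\eta^2/\gamma<\delta$. \qed

\noindent{\bf Proof of Theorem \ref{single}.}
{\it The pilot.} By (F1), $|\Sigma^{(0)}-\Sigma|_\infty\le\lambda_0/M$ with
probability $1-O(p^{-\tau})$. Condition on a first sample with this property.
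Then $\Omega$ satisfies \eqref{feas}. Theorem 6 of Cai, Liu and Luo (2011),
whose proof bounds the $\ell_1$ error of every column, gives
\[
\|\hat\Omega_{\rm CLIME}-\Omega\|_{L_1}\le12(s+M^q)(4M\lambda_0)^{1-q}.
\]
This is $o(1)$ by (A2). By the choice of $P$, the symmetric matrix
$\Delta=P-\Omega$ has at most twice this norm. Moreover
\[
|\Sigma\Delta|_\infty\le2\lambda_0+(\lambda_0/M)\|\Delta\|_{L_1}\le CM\lambda,
\]
so $|\Delta\Sigma\Delta|_\infty=o(M\lambda)$.

The covariance matrix of $Y_t$ is $\Gamma=\Gamma^0+\Delta\Sigma\Delta/M$,
where $\Gamma^0=(\Omega+2\Delta)/M+D$. Also
$\E Z=\Theta-\sqrt m\,\Delta\Sigma\Delta/M$. Therefore
\begin{equation}\label{gam}
\begin{gathered}
\Gamma\succeq\Gamma^0,\qquad|\Gamma-\Gamma^0|_\infty=o(\lambda),\qquad
\|\Gamma^0\|_{L_1}\le3,\\
\max_i|\Gamma^0_{ii}-1|=o(1),\qquad|\E Z-\Theta|_\infty=o(\sqrt N).
\end{gathered}
\end{equation}
Let $U_i\in\R^m$ collect the $i$th coordinates of the $Y_t$, so that
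$Z_{ij}-\E Z_{ij}=-(\langle U_i,U_j\rangle-m\Gamma_{ij})/\sqrt m$.

Below, ``with high probability'' means with probability $1-O(p^{-\tau-3})$.
This allows the union bounds that we take. By (F1),
$|Z-\Theta|_\infty\le C\sqrt N$ with high probability. Since
$\sum_{j\ne i}|\theta_{ij}|^q\le kN^{q/2}$, every fixed $b>0$ satisfies
\begin{equation}\label{sp}
\sum_{j\ne i}\min(|\theta_{ij}|,b\sqrt N)\le b^{1-q}k\sqrt N,\qquad
\#\{j\ne i:|\theta_{ij}|>b\sqrt N\}\le b^{-q}k.
\end{equation}

\medskip{\it The case $\beta=0$.}
Fix $i$ and let $E_i=\{i\}\cup\{j:|\theta_{ij}|>\delta\sqrt N/3\}$, a set of
size at most $Ck$. By \eqref{gam} and $k\lambda\to0$, any signed sum of the
coordinates of $Y_t$ in $E_i$ has variance at most $Ck$. Apply (F1) with
$x=C(k+N)$ and take a union bound over the signs. With high probability,
\[
\sum_{j\in E_i}|Z_{ij}-\E Z_{ij}|\le C\sqrt{k(k+N)}=o(k\sqrt N).
\]

If $j\notin E_i$ and $f_0(Z_{ij})\ne0$, then
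$|Z_{ij}-\E Z_{ij}|>b'\sqrt N$, where $b'=\sqrt2+\delta/2$. We claim that
there are only $O(1)$ such indices. Fix an integer $r$, and call $j,j'$
linked if $|\Gamma^0_{jj'}|>r^{-2}$. Each index has at most $3r^2$ links, so
any $r(3r^2+1)$ indices include $r$ that are mutually unlinked. A signed sum
of $r$ unlinked coordinates outside $E_i$ has variance at most $r+1+o(1)$,
and its covariance with the $i$th coordinate is $o(1)$. By (F1), the
probability of $r(3r^2+1)$ or more exceedances is thus at most
\[
2(2p)^r\exp\Big\{-(1-o(1))\frac{r^2b'^2N}{2(r+1)}\Big\}.
\]
Since $b'^2>2$, the claim holds with high probability when $r$ is large.

These indices contribute $O(\sqrt N)$ to the $\ell_1$ error of row $i$. The
function $f_0$ is 1-Lipschitz, and
$|f_0(\theta)-\theta|=\min(|\theta|,b_0\sqrt N)$. By \eqref{gam} and
\eqref{sp}, every row of $f_0(Z)-\Theta$ therefore has $\ell_1$ norm at most
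$\{b_0^{1-q}+o(1)\}k\sqrt N$. The matrix is symmetric, so this also bounds
its spectral norm.

\medskip{\it The case $\beta>0$: a covering.}
Write $f=f_\beta$. Call a pair $(i,j)$ weak if $i\ne j$ and
$|\Gamma^0_{ij}|\le1/N$. Each row has $O(N)$ other pairs. By Lemma
\ref{rule}(a), those entries contribute $O(Np^{\beta/2+\delta})$ to
$\|f(Z)-\Theta\|_2$.

The weak pairs can be covered by $O(N^3)$ rectangles $I\times J$ such that
$I\cap J=\emptyset$ and
\begin{equation}\label{pave}
\sum_{l\in(I\cup J)\setminus\{i\}}|\Gamma^0_{il}|\le2/N\qquad(i\in I\cup J).
\end{equation}
To see this, place each index independently in $I$ with probability
$1/(24N)$, in $J$ with the same probability, and otherwise in neither. Then
delete all indices that violate \eqref{pave}. Given that a weak pair lies in
the initial rectangle, Markov's inequality shows that each of its two indices
is deleted with probability at most $1/4$. The pair is thus covered with
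probability at least $c/N^2$, and $CN^3$ independent trials cover all weak
pairs with positive probability. Fix such a covering, depending only on
$\Gamma^0$, and assign each weak pair to one rectangle that contains it.

\medskip{\it Conditional independence.}
Consider one rectangle. By \eqref{gam} and \eqref{pave}, the principal
submatrix of $\Gamma$ on $I\cup J$ has smallest eigenvalue at least
$1-\gamma_n$, where $\gamma_n\to0$ uniformly over the rectangles. We can
therefore write
\[
U_l=V_l+\sqrt{1-\gamma_n}\,H_l\qquad(l\in I\cup J).
\]
Here the $H_l$ are independent $\mathcal N(0,I_m)$ vectors. They are
independent of the Gaussian vectors $V_l$, whose coordinates have variance
$o(1)$.

Let $\mathcal F$ be generated by $(U_i)_{i\in I}$ and $(V_j)_{j\in J}$. Put
$u_i=-U_i/|U_i|_2$ and $v_i=(1-\gamma_n)|U_i|_2^2/m$. Then
\[
Z_{ij}=\mu_{ij}+\sqrt{v_i}\,\langle u_i,H_j\rangle,\qquad
\mu_{ij}=\E Z_{ij}-\frac{\langle U_i,V_j\rangle-m\Gamma_{ij}}{\sqrt m}.
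\]
Given $\mathcal F$, the columns of this block are independent and exactly
Gaussian. Let $R=(\langle u_i,u_{i'}\rangle)_{i,i'\in I}$. By (F1), with high
probability,
\begin{equation}\label{good}
\max_{i,j}|\mu_{ij}-\theta_{ij}|=o(\sqrt N),\qquad
\max_i|v_i-1|=o(1),\qquad|R_{ii'}|\le2|\Gamma^0_{ii'}|+C\lambda.
\end{equation}
This event belongs to $\mathcal F$, and we work on it.

\medskip{\it Conditional means.}
Let $E=\{(i,j):i\ne j,\ |\theta_{ij}|>\eta\sqrt N/4\}$. This set has at most
$Ck$ elements in each row and column. Use Lemma \ref{rule}(b) on $E$ and
Lemma \ref{rule}(c) off $E$ to get
\[
|g_{v_i}(\mu_{ij})-\theta_{ij}|\le\min(|\theta_{ij}|,b_\beta\sqrt N)
+o(\sqrt N)\,1\{(i,j)\in E\}+p^{-2}.
\]
The right side is symmetric and does not depend on the rectangle. By
\eqref{sp}, the matrix formed by these errors over all weak pairs has
spectral norm at most $\{b_\beta^{1-q}+o(1)\}k\sqrt N$.

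\medskip{\it Fluctuations.}
Put $\xi_{ij}=f(Z_{ij})-g_{v_i}(\mu_{ij})$ for the pairs assigned to the
rectangle, and $\xi_{ij}=0$ otherwise. Let $\xi_j$ be the $j$th column. In
this step all expectations are conditional on $\mathcal F$. With
$\Lambda=C(kp^{\beta+2\delta}+p^{2\beta+3\delta})$, we claim that
\begin{equation}\label{claim}
\Big\|\sum_j\E\xi_j\xi_j^T\Big\|_2\le\Lambda,\qquad
\max_j|\xi_j|_2^2\le\Lambda\ \text{ with high probability.}
\end{equation}

Expand $\xi_{ij}$ in orthonormal Hermite polynomials of
$\langle u_i,H_j\rangle$. For an assigned pair, the coefficient of degree
$r\ge1$ is $a_{ijr}=v_i^{r/2}g_{v_i}^{(r)}(\mu_{ij})/\sqrt{r!}$. Moreover
\[
\E\xi_{ij}\xi_{i'j}=\sum_{r\ge1}a_{ijr}a_{i'jr}R_{ii'}^r.
\]
Split $\xi_j=\xi_j'+\xi_j''$ into its entries on $E$ and off $E$. By
\eqref{pave} and \eqref{good}, every principal submatrix of $(R_{ii'}^r)$ of
order at most $Ck$ has norm at most $1+4/N+Ck\lambda\le2$. Hence
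$\E\xi_j'\xi_j'^T\preceq2\diag_i(\E\xi_{ij}'^2)$.

Off $E$ we have $|\mu_{ij}|\le\eta\sqrt N/2$. Lemma \ref{rule}(c) and
Cauchy's estimate give
\[
a_{ijr}^2\le p^{-4}\Big(\frac{4v_ir}{\eta^2N}\Big)^r\le p^{-4}
\qquad(r\le\eta^2N/8).
\]
For $r>\eta^2N/8$, the whole matrix $(R_{ii'}^r)$ has norm at most
$1+p\max_{i\ne i'}|R_{ii'}|^r\le2$, because $\max_{i\ne i'}|R_{ii'}|=o(1)$.
Hence $\E\xi_j''\xi_j''^T\preceq\diag_i(2\E\xi_{ij}''^2+Np^{-3})$.

By Lemma \ref{rule}(a) and (d), $\E\xi_{ij}^2$ is at most
$Cp^{\beta+2\delta}$ on $E$ and at most $p^{2\beta-1+\delta}$ off $E$. Summing
over $j$ and using
$\xi_j\xi_j^T\preceq2\xi_j'\xi_j'^T+2\xi_j''\xi_j''^T$ proves the first part
of \eqref{claim}.

For the second part, Lemma \ref{rule}(a) gives
$|\xi_{ij}|\le|Z_{ij}-\mu_{ij}|+2p^{\beta/2+\delta}$. Thus
$|\xi_j'|_2^2\le Ckp^{\beta+2\delta}$ with high probability. Off $E$, for each
fixed integer $a\ge1$, split the following integral at $|t|=N$. Lemma
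\ref{rule}(a) and (d) give
\[
\int f(t)^{2a}\phi_{1+\eta}(t-\mu_{ij})\,dt\le C_a\,p^{-1+(2\beta+2\delta)a}.
\]
Fix an integer $r$. Any set of at most $r$ distinct entries $Z_{ij}$ of
column $j$ has covariance matrix within $o(1)$ of the identity. Its joint
density is therefore at most $C_r\prod_i\phi_{1+\eta}(t_i-\mu_{ij})$.
Expanding the power gives
\[
\E\Big\{\sum_{i\in I:\,(i,j)\notin E}f(Z_{ij})^2\Big\}^r
\le C_r\,p^{(2\beta+2\delta)r}.
\]
Take $r$ large and apply Markov's inequality. Together with Lemma
\ref{rule}(c), this gives $\max_j|\xi_j''|_2^2\le Cp^{2\beta+3\delta}$ with
high probability, and \eqref{claim} is proved.

Apply (F2) with $t=N$ to the matrices
$\xi_j\xi_j^T1\{|\xi_j|_2^2\le\Lambda\}$. It shows that
$\|(\xi_{ij})\|_2\le\sqrt{N\Lambda}$ with high probability. The sum over all
rectangles is at most
\[
CN^{7/2}\sqrt\Lambda\le k+CN^7p^{\beta+2\delta}.
\]
Since $k=o(k\sqrt N)$, adding the conditional means and the pairs that are
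not weak completes the proof. \qed

\noindent{\bf Proof of Theorem \ref{main} (i).}
Work on the event that Theorem \ref{single} holds for all $\beta=l\delta$,
$0\le l<L$. Let $l_*$ be the largest $l\in\{1,\dots,L-1\}$ with
$(l+4)\delta<\alpha$, and let $l_*=0$ if there is none. Put
$b_*=b_{l_*\delta}$. We show that
\begin{equation}\label{lep}
\|F_{\hat l}-\Theta\|_2\le\{b_*^{1-q}+o(1)\}k\sqrt N.
\end{equation}

Suppose first that $\hat l\ge l_*$. If $\hat l\ge1$, then
\[
p^{(\hat l+4)\delta}<\|F_{\hat l}-F_{\hat l-1}\|_2
\le Ck\sqrt N+2p^{(\hat l+3)\delta},
\]
so $p^{(\hat l+3)\delta}=o(k\sqrt N)$. If $\hat l=0$, this term is absent
from Theorem \ref{single}. Since $b_\beta$ is nonincreasing in $\beta$,
\eqref{lep} follows.

If $\hat l<l_*$, then
$\|F_{\hat l}-F_{l_*}\|_2\le Lp^{(l_*+4)\delta}=o(k)$. Theorem \ref{single}
at $l_*$ again gives \eqref{lep}.

Finally, $0\le\min(\alpha,1/2)-l_*\delta\le5\delta$, and $\kappa$ is
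uniformly continuous. For $\delta$ small in terms of $\eps$, we thus have
$b_*^2\le\kappa(\alpha)+\eps$ and $(1-\delta)^{-1/2}<1+\eps$. Multiplying
\eqref{lep} by $M/\sqrt m$ proves the assertion. \qed

The lower bound needs a sparse prior that cannot be distinguished from its
mirror image. For a measure $\mu$ on $\R$, let $\check\mu$ be its reflection
about $0$.

\begin{lemma}\label{prior}
Let $\alpha<1/2$ and $0<b<\sqrt{\kappa(\alpha)}$. Suppose that $d\to\infty$
and $\log d/N\to\alpha$. Put $h=\lfloor p/2\rfloor$ and $R=\min(N,d)^{1/2}$.
There is a probability measure $\pi$ on $[-R\sqrt N,R\sqrt N]$ with
$\pi\{b\sqrt N\}=1-O(R^{-2})$ such that $\Pi=(1-d/h)\delta_0+(d/h)\pi$
satisfies
\[
{\rm TV}\big\{(\Pi*\phi)^{\otimes h},(\check\Pi*\phi)^{\otimes h}\big\}\to0.
\]
\end{lemma}

\noindent{\bf Proof of Lemma \ref{prior}.}
Let $\nu$ be the uniform law on $T=[-R\sqrt N,R\sqrt N]$, and let
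$w=(h/d^2)\phi+d^{-1}\nu*\phi$. On $L^2(1/w)$ define the seminorm
\[
[\rho]=\inf_\mu\big\{|\mu|(T)+\|\rho-\mu*\phi\|_{L^2(1/w)}\big\},
\]
where $\mu$ ranges over finite signed measures on $T$. Let
$e_n=[\phi(\cdot-b\sqrt N)]$. By the Hahn--Banach theorem, some linear
functional $\rho\mapsto\int f\rho$ is dominated by this seminorm and attains
it at $\phi(\cdot-b\sqrt N)$. With $g=f*\phi$, it follows that
\[
\int f^2w\le1,\qquad|g|\le1\text{ on }T,\qquad g(b\sqrt N)=e_n.
\]
Inequality \eqref{cs} at $\theta=0$ gives $|g(z)|^2\le(d^2/h)e^{|z|^2}$.
Averaging \eqref{cs} over $|\theta-x|\le1$ gives
$|g(z)|^2\le dR\sqrt N\,e^{y^2+1}$ for $|x|\le R\sqrt N-1$. The subharmonic
functions $u_n(z)=N^{-1}\log|g(\sqrt Nz)|^2$ therefore satisfy
$u_n\le V_\alpha+o(1)$ locally uniformly, and $u_n\le0$ on $[-R,R]$.

Let $u$ be the upper semicontinuous regularization of $\limsup u_n$. Then
$u\le V_\alpha$. On any fixed half-disc with its diameter on $\R$, the $u_n$
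are eventually at most a constant times the harmonic measure of the
semicircle. Hence $u\le0$ on $\R$. By (F4) and \eqref{kappa}, $u(b)<0$. Thus
$e_n\le p^{-c}$ for large $n$.

Choose $\mu=\mu_+-\mu_-$ for which both terms in the definition of $e_n$ are
at most $2p^{-c}$. Put
\[
\pi=a(\delta_{b\sqrt N}+\mu_-+\check\mu_++R^{-2}\nu),
\]
where $a=1-O(R^{-2})$ is the normalizing constant. Then $\pi-\check\pi$ is
$a$ times the difference between $\delta_{b\sqrt N}-\mu$ and its reflection.
Also $w$ is even and $\check\Pi*\phi\ge d^2w/(2hR^2)$. Therefore
\[
\chi^2(\Pi*\phi,\check\Pi*\phi)\le
\frac{d^2}{h^2}\cdot\frac{2hR^2}{d^2}\,(4p^{-c})^2=o(1/h).
\]
Tensorization of the $\chi^2$ divergence finishes the proof. \qed

\noindent{\bf Proof of Theorem \ref{main} (ii).}
There is nothing to prove if $\alpha\ge1/2$. Otherwise fix
$0<b<\sqrt{\kappa(\alpha)}$ and a small $\eps>0$. Apply Lemma \ref{prior}
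with $d=(1-\eps)kb^{-q}$, and put $t=(1-\eps)/\sqrt n$ and $M'=(1-\eps)M$.

\medskip{\it The prior.}
Draw independently $\xi_{ij}\sim\Pi$ for $i,j\le h$, uniform signs
$e_1,\dots,e_h$, and $a_1,\dots,a_p$ uniform on $[1,1+\eps]$. Give the entry
$(i,j)$ the weight $1\{\xi_{ij}\ne0\}\max\{1,|\xi_{ij}|/(b\sqrt N)\}$. The
weights are at most $R/b$ and have mean $(1+o(1))d/h$. By Bernstein's
inequality, a given row or column has total weight above $(1+\eps/2)d$ with
probability at most $e^{-c\sqrt d}$.

Call a row or column good if its total weight is at most $(1+\eps)d$. Let
$W_{ij}=te_i\xi_{ij}$ if row $i$ and column $j$ are good, and $W_{ij}=0$
otherwise. Set
\[
\Omega=M'\left\{\diag(a_1,\dots,a_p)+
\begin{pmatrix}0&W\\W^T&0\end{pmatrix}\right\},
\]
padding the last matrix with zeros if $p$ is odd. The rows and columns of $W$
have $\ell_1$ norm $O(k\lambda)=o(1)$. Hence $\Omega\succ0$,
$\|\Omega\|_{L_1}\le M$, and $\sigma_{ii}\le(1+o(1))/M'\le K$ for small
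$\eps$. Moreover
$\sum_{j\ne i}|\omega_{ij}|^q\le(M\lambda b)^q(1+\eps)d\le s$. So the prior
is supported on $\U$.

\medskip{\it A sign cannot be guessed.}
We claim that
\begin{equation}\label{bit}
|\E(e_i\Psi)|=o(1),
\end{equation}
uniformly over $i$ and over functions $|\Psi|\le1$ of the data and the other
signs. We modify the model three times. Each modification changes the joint
law of the signs and the data by $o(1)$ in total variation.

First, compute the other rows of $W$ as if row $i$ of $\xi$ were zero. Let
row $i$ be $te_i\xi_{i\cdot}$ if it is good, and zero otherwise. This changes
$W$ only if row $i$ of $\xi$ has a nonzero entry in a column that is not
good. That event has probability at most $de^{-c\sqrt d}=o(1)$.

Now condition on all prior variables except $e_i$, $\xi_{i\cdot}$ and $a_i$,
and multiply the data by $\sqrt{M'}$. Let $Q$ be $\Omega/M'$ without its
$i$th row and column. It is fixed by the conditioning, and
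$Q\succeq(1-o(1))I$. Let $\vartheta\in\R^{p-1}$ be the off-diagonal part of
the $i$th column of $\Omega/M'$. One observation, split into its $i$th
coordinate $X^{(i)}$ and the rest $X^{(-i)}$, has the law
\[
X^{(i)}\sim\mathcal N\big(0,(a_i-\vartheta^TQ^{-1}\vartheta)^{-1}\big),\qquad
-QX^{(-i)}\mid X^{(i)}\sim\mathcal N(\vartheta X^{(i)},Q).
\]
Second, replace $a_i-\vartheta^TQ^{-1}\vartheta$ by $a_i$. This costs $o(1)$,
because $\vartheta^TQ^{-1}\vartheta=o(1)$ uniformly and $a_i$ is uniform on a
fixed interval, independently of $\vartheta$. Third, let $\vartheta$ be
$te_i\xi_{i\cdot}$ padded with zeros, whether or not the row is good.

In the resulting model, the $n$ values of $X^{(i)}$ are independent of
$(e_i,\xi_{i\cdot})$. Their sum of squares $S$ is at most $(1+\eps)n$ with
probability tending to one. Given these values, there is a sufficient
statistic with law $\mathcal N(\vartheta,Q/S)$. When $S\le(1+\eps)n$ we have
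$Q/S\succeq t^2I$. The statistic can then be generated from
$e_i\xi_{i\cdot}+\mathcal N(0,I_h)$ by scaling and adding independent noise.
Lemma \ref{prior} now proves \eqref{bit}.

\medskip{\it From signs to the spectral norm.}
Put $\rho=dbt\sqrt N$, and let $\mathbf 1\in\R^h$ be the vector of ones. The
variable $\sum_j\xi_{ij}/(db\sqrt N)$ has mean $1+O(1/R)$ and variance
$O(1/d)$. Row $i$ of $W$ equals $te_i\xi_{i\cdot}$ with probability tending
to one, and $|(W\mathbf 1)_i|\le(1+\eps)\rho$ always. Hence
$h^{-1}|W\mathbf 1/\rho-e|_2^2\to0$ in mean.

Given an estimator $\tilde\Omega$, let $\tilde W$ be the corresponding block
of $\tilde\Omega/M'$. Let $\tilde e$ be $\tilde W\mathbf 1/\rho$ with its
coordinates clipped to $[-1,1]$. For $i\ne j$, apply \eqref{bit} with
$\Psi=\tilde e_i\tilde e_je_j$. This gives
$\E(h^{-1}\langle\tilde e,e\rangle)^2\to0$, and so
\[
h^{-1}|\tilde W\mathbf 1/\rho-e|_2^2\ge h^{-1}|\tilde e-e|_2^2
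\ge1-2h^{-1}\langle\tilde e,e\rangle=1-o_\PP(1).
\]
Uniformly over estimators, we conclude that
\[
\|\tilde\Omega-\Omega\|_2\ge M'h^{-1/2}|(\tilde W-W)\mathbf 1|_2
\ge(1-o_\PP(1))M'\rho.
\]
Here $M'\rho=(1-\eps)^3b^{1-q}r_n$. Since $b<\sqrt{\kappa(\alpha)}$ and the
small number $\eps$ were arbitrary, the proof is complete. \qed

\noindent{\bf Proof of Theorem \ref{risk}.}
The lower bound follows from Theorem \ref{main} (ii). For the upper bound,
replace $\hat\Omega$ by $0$ when $\|\hat\Omega\|_2>2M$. This does not
increase the error and bounds it by $3M$. With $\tau=1/c$, the exceptional
event in Theorem \ref{main} (i) contributes $O(M^2/n)=o(r_n^2)$ to the risk.
Now let $\eps\downarrow0$. \qed

\noindent{\bf Proof of Theorem \ref{const}.}
{\it The integral equations.}
Extend $\psi$ as an odd function and $\zeta$ as an even function. Up to sign,
the two integral operators in \eqref{ie} are then restrictions of one half of
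the Hilbert transform and of the Hilbert transform. Their composition has
norm at most $1/2$ on $L^2(0,1)$. The inhomogeneous term
$\pi^{-1}\artanh(t/T)$ belongs to $L^2(0,1)$. This proves existence,
uniqueness and convergence, also for $T=1$. The kernels are positive, so the
solutions are positive and increase as $T$ decreases. They are continuous in
$T\ge1$, by dominated convergence in the Neumann series.

Let $T>1$. The formulas \eqref{ie} extend $\psi$ and $\zeta$ holomorphically
to the open first quadrant $\mathcal Q$. Both are Cauchy integrals with
analytic densities. They are therefore continuous on the closure of
$\mathcal Q$, including $\infty$, and analytic at its finite points, with two
exceptions. Near $1$, $\zeta(t)$ equals $-\pi^{-1}\psi(1)\log(t-1)$ plus a
continuous function. Near $T$, $\psi(t)$ equals
$-(2\pi)^{-1}\zeta(T)\log(T-t)$ plus a continuous function. The Plemelj
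formulas give $\im\zeta=-\psi$ on $(0,1)$ and $\im\psi=\zeta/2$ on
$(T,\infty)$. Also $\psi'>0$ on $(0,T)$ and $\zeta'<0$ on $(1,\infty)$.

\medskip{\it A conformal map.}
Put $z=x+iy=\zeta+i\psi$ and $S=-i\psi$. Write $\omega=\zeta(T)$ and
\[
b=z(0)=1-\frac2\pi\int_0^1\frac{\psi(t)}t\,dt.
\]
We have $z(\infty)=1/2$ and the following boundary relations:
\[
\begin{array}{lll}
t\in(0,i\infty):&y=0,&S>0;\\
t\in(0,1):&y=0,&S=-i\psi,\ \psi>0;\\
t\in(1,T):&x=\zeta,\ y=\psi,&S=-iy;\\
t\in(T,\infty):&x=\zeta/2,&S=\bar z.
\end{array}
\]
The harmonic function $y$ has a nonnegative lower limit at $1$ and tends to
$+\infty$ at $T$. On $(T,\infty)$ its inward normal derivative is
$\zeta'/2<0$, so it has no minimum there. Hence $y>0$ in $\mathcal Q$ and on
$(T,\infty)$. By Hopf's lemma and the Cauchy--Riemann equations, $x$
increases from $b$ to $\infty$ along $(0,1)$, and decreases from $b$ to $1/2$
along $(0,i\infty)$.

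The image $\Gamma_+$ of $(1,T)$ is a graph over $(\omega,\infty)$. The image
$\Gamma_-$ of $(T,\infty)$ is a graph over $(1/2,\omega/2)$. Let $Y(x)$ be
the height of these graphs, with $Y=\infty$ on $[\omega/2,\omega]$. Apply the
argument principle, with small indentations at $1$ and $T$. It shows that $z$
maps $\mathcal Q$ conformally onto
\[
G=\{x+iy:\ x>1/2,\ 0<y<Y(x)\}.
\]
Regard $S$ and $\zeta=z+S$ as functions on $G$. In the horizontal end of $G$
we have $S\to-i\psi(1)$ and $Y\to\psi(1)$. In the vertical end,
$S=\omega-z+o(1)$.

\medskip{\it The extremal function.}
Define $U=2\re\int_b^zS\,dz$ on $G$, so that $U_x-iU_y=2S$. The boundary
relations show that $U<0$ on $[1/2,b)$ and $U=0$ on $[b,\infty)$. They also
show that, for some constants $A$ and $B$,
\[
U=y^2+A\ \text{ on }\Gamma_+,\qquad U=|z|^2-B\ \text{ on }\Gamma_-.
\]
In the horizontal end $U=2\psi(1)y+o(1)$, which gives $A=\psi(1)^2$. In the
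vertical end, integrating $U_x$ from $\Gamma_+$ gives
$U-y^2=A-(\omega-x)^2+o(1)$. Comparing with $\Gamma_-$ gives
$A+B=\omega^2/2$. At $z=1/2$ we obtain
\begin{equation}\label{B}
B=\frac14+2\int_{1/2}^bS\,dz>\frac14.
\end{equation}

Let $V=y^2+\min(x^2-B,A)$. By \eqref{ie}, $\im\zeta<0$ in $\mathcal Q$, so
$\partial_y(U-y^2)=-2\im\zeta>0$. Thus $U-y^2$ is at most its limit as
$y\uparrow Y(x)$. That limit is $x^2-B$ for $x<\omega/2$, is $A-(\omega-x)^2$
for $\omega/2\le x\le\omega$, and is $A$ for $x>\omega$. Since
$A+B=\omega^2/2$, it is at most $\min(x^2-B,A)$ in each case. Hence $U\le V$
on $G$, with equality on $\Gamma_\pm$. In particular $B\le b^2\le1$.

Set $U=V$ on the rest of the first quadrant of the $z$-plane, and extend $U$
evenly in $x$ and $y$. The result is $C^1$ off the two real rays $|x|\ge b$,
and its Laplacian is piecewise $0$, $2$ or $4$. On those rays its derivative
into either half-plane is $2\psi\ge0$. So $U$ is subharmonic. It satisfies
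$U\le V$, $U\le0$ on $\R$ and $U(b)=0$.

Conversely, let $u\le V$ be subharmonic with $u\le0$ on $\R$. Consider the
domain formed by $G$, its mirror image in $\R$, and $(1/2,b)$. There $u-U$ is
subharmonic, and it is bounded above because $U-y^2$ is bounded. It is
nonpositive on the finite boundary, so (F4) gives $u\le U<0$ on $(1/2,b)$. On
$[0,1/2]$, \eqref{B} gives $u\le x^2-B<0$. Thus $b$ is the smallest possible
nonnegative zero of $u$.

Since $c_T=B+2A$, the scaling $u\mapsto c_T^{-1}u(\sqrt{c_T}\,\cdot)$ carries
$V$ to $V_{\alpha_T}$. Therefore
\[
\kappa(\alpha_T)=b^2/c_T,\qquad1-2\alpha_T=B/c_T.
\]
As $T\to\infty$, we have $\psi(1)\to0$, $\omega\to1$ and $b\to1$. Hence
$\alpha_T\to0$ and $\kappa(\alpha_T)\to2$. As $T\downarrow1$, we have
$\psi(1)\ge\pi^{-1}\artanh(1/T)\to\infty$ while $B\le1$, so $\alpha_T\to1/2$.
Continuity in $T$ completes the proof of (i).

\medskip{\it Proof of (ii).}
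The zero function belongs to $\mathcal S_{1/2}$, so $\kappa(1/2)=0$. The
function $y^2-(\sqrt2-|x|)_+^2$ belongs to $\mathcal S_0$, so
$\kappa(0)\le2$.

For convexity, let $\alpha_1\ne\alpha_2$, and let
$u_j\in\mathcal S_{\alpha_j}$ vanish at $x_j\ge0$. For positive weights with
$t_1+t_2=1$, put $x_0=(t_1x_1^2+t_2x_2^2)^{1/2}>0$. Then
$\sum_jt_ju_j(x_jz/x_0)$ belongs to $\mathcal S_{t_1\alpha_1+t_2\alpha_2}$
and vanishes at $x_0$. So $\kappa$ is convex. As $\kappa\ge0$ and
$\kappa(1/2)=0$, both $\kappa$ and $\kappa(\alpha)/(1-2\alpha)$ are
nonincreasing, and $\kappa$ is continuous on $(0,1/2]$. The limit
$\kappa(0+)=2$ found above gives $\kappa(0)=2$ and continuity at $0$.

It remains to find the limit of $b^2/B$ as $T\downarrow1$. For $T=1$ the
solution of \eqref{ie} is
\[
\psi(t)=2^{-1/2}\sinh(\tfrac12\artanh t),\qquad
\zeta(v)=\cosh\{\tfrac12\artanh(1/v)\}.
\]
Indeed, these functions satisfy the two Plemelj relations, are bounded at
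infinity, and have square integrable singularities of order $1/4$ at $\pm1$.
Cauchy's formula for $\psi(t)/t$ and $\zeta-1$ then gives \eqref{ie}. At
$t=i\tan2w$, $0\le w\le\pi/4$, this solution has $z=2^{-1/2}\cos w$ and
$S=2^{-1/2}\sin w$.

As $T\downarrow1$, $S$ converges uniformly on $[0,i\infty]$ by Dini's
theorem, and the monotone functions $z$ converge pointwise there. Thus
$b^2\to1/2$, and by \eqref{B},
\[
B\to\frac14+\int_0^{\pi/4}\sin^2w\,dw=\frac\pi8.
\]
Hence $\kappa(\alpha_T)/(1-2\alpha_T)=b^2/B\to4/\pi$. \qed

\section*{References}
{\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Boucheron, S., Lugosi, G. and Massart, P. (2013). {\it Concentration
Inequalities}. Oxford University Press.

Cai, T., Liu, W. and Luo, X. (2011). A constrained $\ell_1$ minimization
approach to sparse precision matrix estimation. {\it J. Amer. Statist.
Assoc.} 106. arXiv:1102.2233.

Cai, T., Liu, W. and Zhou, H. (2016). Estimating sparse precision matrix:
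optimal rates of convergence and adaptive estimation. {\it Ann. Statist.} 44.
arXiv:1212.2882.

Cai, T. and Low, M. (2004). Minimax estimation of linear functionals over
nonconvex parameter spaces. {\it Ann. Statist.} 32.

Cai, T. and Zhou, H. (2012). Optimal rates of convergence for sparse
covariance matrix estimation. {\it Ann. Statist.} 40.

Collier, O., Comminges, L. and Tsybakov, A. (2017). Minimax estimation of
linear and quadratic functionals on sparsity classes. {\it Ann. Statist.} 45.

Donoho, D. and Jin, J. (2004). Higher criticism for detecting sparse
heterogeneous mixtures. {\it Ann. Statist.} 32.

Donoho, D. and Johnstone, I. (1994). Minimax risk over $\ell_p$-balls for
$\ell_q$-error. {\it Probab. Theory Related Fields} 99.

Guo, Y., Ghosh, S., Weng, H. and Maleki, A. (2024). A note on the minimax
risk of sparse linear regression. arXiv:2405.05344.

Ingster, Yu. (1997). Some problems of hypothesis testing leading to
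infinitely divisible distributions. {\it Math. Methods Statist.} 6.

Jankov\'a, J. and van de Geer, S. (2015). Confidence intervals for
high-dimensional inverse covariance estimation. {\it Electron. J. Stat.} 9.

Lepski, O. (1990). On a problem of adaptive estimation in Gaussian white
noise. {\it Theory Probab. Appl.} 35.

Lepski, O., Nemirovski, A. and Spokoiny, V. (1999). On estimation of the
$L_r$ norm of a regression function. {\it Probab. Theory Related Fields} 113.

Ohsawa, T. and Takegoshi, K. (1987). On the extension of $L^2$ holomorphic
functions. {\it Math. Z.} 195.

Polubarinova-Kochina, P. (1962). {\it Theory of Ground Water Movement}.
Princeton University Press.

Polyanskiy, Y. and Wu, Y. (2019). Dualizing Le Cam's method for functional
estimation, with applications to estimating the unseens. arXiv:1902.05616.

Ransford, T. (1995). {\it Potential Theory in the Complex Plane}. Cambridge
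University Press.

Ren, Z., Sun, T., Zhang, C.-H. and Zhou, H. (2015). Asymptotic normality and
optimalities in estimation of large Gaussian graphical models. {\it Ann.
Statist.} 43.

Sun, T. and Zhang, C.-H. (2013). Sparse matrix inversion with scaled Lasso.
{\it J. Mach. Learn. Res.} 14.

Tropp, J. (2012). User-friendly tail bounds for sums of random matrices.
{\it Found. Comput. Math.} 12.
\par}

\end{document}
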